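# Sharp iteration bounds for normalized Lagrangian cuts in multistage stochastic programs with binary states

Claude

*Autonomous unpublished manuscript*

## Abstract

Nested Benders decomposition (NBD) with deep or facet-defining Lagrangian cuts is known to terminate on multistage stochastic mixed-integer linear programs with binary states. These cuts need not be tight, so the iteration bounds for tight cuts do not apply to them. We show that a deep cut for any norm, and a cut from any core point strictly above the convex envelope, either is tight or raises the approximation at the incumbent by an explicit amount $\delta>0$. Given such a $\delta$ for all cuts, NBD finds an optimal policy within $1+M\max\{1,\lceil R/\delta\rceil\}$ iterations, where $M$ counts node–state pairs and $R$ is the initial approximation error. We also bound the expected cumulative gap of stochastic dual dynamic integer programming (SDDiP). For binary copy variables, even state dimension $d\ge4$ and a horizon $T$ at least logarithmic in $R/\delta$, both bounds are attained up to an absolute constant for every $\ell^p$-norm. With large costs, four binary state variables can force $3^{T-2}$ iterations, whereas tight cuts need at most $16T$. We give two changes to the normalization that prevent this.

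## 1 Introduction

This paper determines how many iterations decomposition methods need to solve a multistage stochastic mixed-integer linear program (MS-MILP) with binary states when their cuts come from normalized Lagrangian dual problems. It strengthens the convergence theorem of Füllner, Sun and Rebennack [7].

### 1.1 Motivation and Prior Work

NBD [2] and SDDiP [16] approximate the value functions of an MS-MILP from below by affine cuts. For binary states, Zou, Ahmed and Sun [16] show that classical Lagrangian cuts are *tight*, meaning that they reproduce the subproblem value at the incumbent state, and they deduce finite convergence. A tight cut can be weak at all other states, however.

A common response is to select cuts by normalizing the dual problem. In Benders decomposition this idea is due to Fischetti et al. [6]. It yields facet-defining cuts [3] and deep cuts [8], and Chen and Luedtke [4] apply it to two-stage Lagrangian cuts. Füllner et al. [7] develop the multistage framework, with *deep cuts* defined by a norm and *linear normalization (LN) cuts* defined by a core point. Their Corollary 4.9 states that NBD terminates finitely for binary states if the cuts are deep, or are facet-defining LN cuts, provided that the dual solver always returns the same cut for the same input. It gives no iteration bound. Bansal and Küçükyavuz [1] extend normalization to nonlinear cuts and mixed-integer states, with asymptotic convergence. They also prove that some choice of normalization coefficients gives a tight cut.

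The available quantitative results rest on tightness. For finite state spaces and stagewise independent data, Zhang and Sun [15] prove an iteration bound that is linear in the horizon and in the number of states. Leclère [12] treats random sampling and bounds the expected sum of all optimality gaps of SDDiP. His analysis permits a tightness error, but then controls only the part of the gap that exceeds this error. To our knowledge, it has been open whether deep and LN cuts reach an exact optimum in a number of iterations that is polynomial in the horizon. Table 1 compares these results with ours.

*Table 1: Guarantees for binary states. $M$ and $R$ are defined in Sect. 2, and $\delta$ in Sect. 3.*

| Paper | Cuts | Iterations to optimality | Expected sum of gaps |
|---|---|---|---|
| Zou et al. [16] | tight | finite | – |
| Zhang and Sun [15] | tight | $O(M)$ | – |
| Leclère [12] | tight | – | $MR$ |
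| Füllner et al. [7] | deep, facet-defining LN | finite | – |
| This paper | deep, LN with positive margin | $O(M(1+R/\delta))$ | $O(MR(1+R/\delta))$ |

### 1.2 Contribution

All results concern binary states, with copy variables restricted to the unit cube (Assumption 1).

(1) We prove that deep cuts, and LN cuts whose core point lies strictly above the convex envelope, are tight or make a step of explicit length $\delta$ (Theorem 3.3). For binary copy variables and the $\ell^p$-norm, $\delta=d^{-1/p}$ for all problem data.

(2) We derive an iteration bound for NBD (Theorem 4.1) and a rate for SDDiP (Theorem 4.6). A second bound, independent of the costs, covers all facet-defining cuts (Theorem 4.5). Together these make both cases of [7, Corollary 4.9] quantitative and remove its assumption on the solver. With a uniformly positive margin, LN cuts no longer have to be facet-defining.

(3) We show that Theorems 4.1 and 4.6 are sharp simultaneously in $T$, $d$ and $R/\delta$ (Theorem 5.5). This holds for all $\ell^p$-norms and for a family of diagonal core point rules, given binary copy variables, even $d\ge4$ and $T$ at least logarithmic in $R/\delta$. Without a bound on the costs, the worst case of $\ell^p$-deep cuts on such problems with a single scenario is $2^{\Theta(dT)}$ iterations (Theorem 5.4). The guarantee for tight cuts therefore fails for normalized cuts.

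(4) We give two ways to recover that guarantee (Corollary 4.3). Core points within an explicit distance of the incumbent give $M+1$ iterations. Deep cuts with one adaptively doubled weight give $M+O(\log(2+R/\delta))$ iterations.

### 1.3 Structure

Sect. 2 fixes the model and the algorithm. Sect. 3 analyzes a single cut, and Sect. 4 turns this analysis into iteration bounds. Sect. 5 constructs the worst-case instances, and Sect. 6 concludes. The longer proofs are collected in Appendix A.

## 2 Problem Formulation

Our notation follows [7]. The scenario tree has $T$ stages, a root $r$ and $S$ leaves, all on stage $T$. Node $n$ has ancestor $a(n)$, children $\mathcal C(n)$ and probability $p_n>0$, and $p_{nm}:=p_m/p_n$. Its decisions are a state $x_n\in X_n$ and local variables $y_n\in Y_n$, with linear cost $f_n$.

The incoming state is represented by a copy variable $z\in Z_{a(n)}$. The feasible set $\mathcal F_n(z)\subseteq X_n\times Y_n$ is defined by integrality constraints and by linear inequalities in $(z,x_n,y_n)$. The value functions are

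$$Q_n(z):=\min\Big\{f_n(x,y)+\sum_{m\in\mathcal C(n)}p_{nm}Q_m(x):(x,y)\in\mathcal F_n(z)\Big\},$$

and the optimal value is $v^*:=Q_r(0)$.

**Assumption 1.** *The root problem is feasible, and the following conditions hold.*

*(A1) For all $n$, $X_n=\{0,1\}^{d_n}$ with $d_n\le d$, and $Y_n$ is compact.*

*(A2) The constraints and the costs have rational coefficients.*

*(A3) For all $n\ne r$, the set $Z_{a(n)}$ is compact and rational MILP-representable, $X_{a(n)}\subseteq Z_{a(n)}\subseteq[0,1]^{d_{a(n)}}$, and $\mathcal F_n(z)\neq\emptyset$ for all $z\in Z_{a(n)}$.*

This assumption is in force throughout. It admits both choices named in [7], namely $Z_n=\operatorname{conv}(X_n)$ and $Z_n=X_n$. We refer to the second as *binary copy variables*.

At the start of iteration $i$, each $Q_m$ with $m\ne r$ is approximated by a maximum $V_m^i$ of finitely many affine functions, where $V_m^1\le Q_m$ is given. The subproblems are

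$$\underline Q_n^i(z):=\min\Big\{f_n(x,y)+\sum_{m\in\mathcal C(n)}p_{nm}V^i_m(x):(x,y)\in\mathcal F_n(z)\Big\}.\tag{1}$$

An iteration of NBD has two passes.

- *Forward pass.* Starting at the root, solve (1) with $z=x^i_{a(n)}$ to obtain $(x_n^i,y_n^i)$ for every node. Set $\underline v^i:=\underline Q_r^i(0)$ and $\overline v^i:=\sum_np_nf_n(x_n^i,y_n^i)$. Stop if $\overline v^i=\underline v^i$.
- *Backward pass.* For the stages $T,\dots,2$ and each node $m$ on the stage, let $x:=x^i_{a(m)}$, $\theta:=V_m^i(x)$ and $F:=\underline Q_m^{i+1}$. If $\theta<F(x)$, compute an affine function $\ell$ with $\ell\le F$ on $Z_{a(m)}$ and $\ell(x)>\theta$, and add it to the maximum that defines $V_m^{i+1}$. Otherwise add nothing.

Ties may be broken arbitrarily in both passes. By induction, $V_m^i\le V_m^{i+1}\le Q_m$ and $\underline Q_m^i\le\underline Q_m^{i+1}\le Q_m$. Hence $\underline v^i\le v^*\le\overline v^i$, and the policy at termination is optimal. Multiplying the optimal values of (1) by $p_n$ and summing over all nodes gives

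$$\overline v^i-\underline v^i=\sum_{m\ne r}p_m\Big(\underline Q_m^i(x^i_{a(m)})-V_m^i(x^i_{a(m)})\Big).\tag{2}$$

If the data are stagewise independent, cuts may be *shared*. Nodes with the same stage and the same realization then use one common approximation.

A *position* is a pair $(n,x)$ of a non-leaf node $n$ and a state $x\in X_n$. If cuts are shared, we identify positions with the same stage and state. Let $M$ be the number of positions. With shared cuts, and in particular for deterministic problems, $M\le(T-1)2^d$. The *initial error* is

$$R:=\max\big\{Q_m(x)-V_m^1(x):m\ne r,\ x\in X_{a(m)}\big\}.$$

Although the functions $\underline Q_n^i$ change, validity of a cut can be tested on a fixed finite set.

**Lemma 2.1.** *For each $n\ne r$ there is a finite set $P_n$ with $X_{a(n)}\subseteq P_n\subseteq Z_{a(n)}$, depending only on the constraints, with the following property. For every $i$, an affine function that is at most $\underline Q_n^i$ on $P_n$ is at most $\underline Q_n^i$ on $Z_{a(n)}$.*

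The proof is in Appendix A.1. We set

$$\kappa:=\min\big\{\|z-x\|_1:n\ne r,\ x\in X_{a(n)},\ z\in P_n\setminus\{x\}\big\}>0.$$

For binary copy variables, $P_n=X_{a(n)}$ and $\kappa=1$.

## 3 The Step Length of a Normalized Cut

We now fix one cut computation, with data $x$, $\theta$, $F$ and $\theta<F(x)$, and drop the node indices. An affine function $\ell$ is *valid* if $\ell\le F$ on $Z$. A valid function is *separating* if $\ell(x)>\theta$, and *tight* if $\ell(x)=F(x)$.

With $\sigma:=\mathbf 1-2x$, we have $\|z-x\|_1=\sigma^\top(z-x)$ on the unit cube, so this distance is affine in $z$. By Lemma 2.1, the function $F(x)-C\|z-x\|_1$ is valid and tight for large $C$.

**Definition 3.1.** *A cut $\ell$ has* step length $\delta\in[0,\infty]$ *if $\ell(x)\ge\min\{F(x),\theta+\delta\}$.*

Thus tight cuts have step length $\infty$.

### 3.1 Deep Cuts and LN Cuts

Let $\mathscr L(\pi,\pi_0):=\min_{z\in Z}\{\pi^\top z+\pi_0F(z)\}$. The normalized Lagrangian dual of [7] is

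$$\eta:=\max\big\{\mathscr L(\pi,\pi_0)-\pi^\top x-\pi_0\theta:\ g(\pi,\pi_0)\le1,\ \pi_0\ge0\big\}.\tag{3}$$

For a *deep cut*, $g$ is a norm. For an *LN cut*,

$$g(\pi,\pi_0)=(\hat x-x)^\top\pi+(\hat\theta-\theta)\pi_0,$$

where the *core point* $(\hat x,\hat\theta)$ lies in the epigraph of the closed convex envelope $\overline{\mathrm{co}}F$. Up to positive scaling, these are the directions admitted in [7, Theorem 3.27]. We call $\rho:=\|\hat x-x\|_1$ the *radius* of the core point and $\mu:=\hat\theta-\overline{\mathrm{co}}F(\hat x)\ge0$ its *margin*.

The maximum in (3) is attained. For a norm the feasible set is compact. For an LN cut, Lemma 2.1 makes (3) a linear program, and its objective is at most $g\le1$.

For affine $\ell$, let $G(\ell):=g(-\nabla\ell,1)$. In the LN case,

$$G(\ell)=\big(\ell(x)-\theta\big)+\big(\hat\theta-\ell(\hat x)\big),\tag{4}$$

and the second term is at least $\mu$ if $\ell$ is valid. In both cases, $G(\ell)>0$ for all separating $\ell$. We use the familiar ratio form of (3), compare [3, 8].

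**Lemma 3.2.** *Every optimal solution of (3) has $\pi_0>0$. Its cut $\ell(z):=(\mathscr L(\pi,\pi_0)-\pi^\top z)/\pi_0$ is separating and maximizes $(\ell(x)-\theta)/G(\ell)$ over all separating functions. The maximum is $\eta$.*

*Proof.* For separating $\ell'$, the multiplier $(-\nabla\ell',1)/G(\ell')$ is feasible and has objective value at least $(\ell'(x)-\theta)/G(\ell')$. So $\eta$ bounds all these ratios, and $\eta>0$. If $\pi_0=0$, the choice $z=x$ shows that the objective is at most $0$. An optimal solution therefore has $\pi_0>0$. Its cut is valid and satisfies $\pi_0(\ell(x)-\theta)=\eta$ and $\pi_0G(\ell)\le1$, so its ratio is at least $\eta$. □

### 3.2 Explicit Step Lengths

A cut that is not tight can be raised at $x$ by adding a small multiple of $\kappa-\|z-x\|_1$. For $\kappa=1$, this is the function that underlies the integer optimality cuts of Laporte and Louveaux [11]. An optimal cut cannot gain from this perturbation, which forces its violation to be large.

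**Theorem 3.3.** *Let $\ell$ be the cut of any optimal solution of (3).*

*(i) If $g=\|\cdot\|$ is a norm, then $\ell$ has step length*

$$\delta=\kappa\,\frac{\min_\pi\|(\pi,1)\|}{\max_{\sigma'\in\{-1,1\}^d}\|(\sigma',0)\|}>0.$$

*For the $\ell^p$-norm with $1\le p\le\infty$, this equals $\kappa d^{-1/p}$.*

*(ii) An LN cut is tight if $\rho<\kappa$, or if $\rho=\kappa$ and $\mu>0$. If $\rho>\kappa$, it has step length $\kappa\mu/(\rho-\kappa)$.*

*Proof.* Suppose that $\ell(x)<F(x)$, and consider

$$\ell_\varepsilon(z):=\ell(z)+\varepsilon\big(\kappa-\sigma^\top(z-x)\big).$$

We have $\ell_\varepsilon\le\ell$ on $P\setminus\{x\}$, and $\ell_\varepsilon(x)\le F(x)$ for small $\varepsilon>0$. By Lemma 2.1, $\ell_\varepsilon$ is then separating. Since $g$ is sublinear, $G(\ell_\varepsilon)\le G(\ell)+\varepsilon g(\sigma,0)$. Lemma 3.2 gives

$$\ell(x)-\theta+\varepsilon\kappa\le\eta\,G(\ell_\varepsilon)\le\ell(x)-\theta+\varepsilon\eta\,g(\sigma,0).$$

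Hence $\kappa\le\eta\,g(\sigma,0)$, that is,

$$g(\sigma,0)\,\big(\ell(x)-\theta\big)\ge\kappa\,G(\ell).\tag{5}$$

For a norm, (5) proves (i). For an LN cut, $g(\sigma,0)=\rho$, so (4) and (5) yield $(\rho-\kappa)(\ell(x)-\theta)\ge\kappa\mu$. As $\ell(x)>\theta$, this is impossible in the first two cases of (ii). In the third case it gives the stated step length. □

**Remark 3.4.** *Small perturbations of the incumbent go back to Sherali and Lunday [14]. That they should give tight LN cuts is anticipated in [7, Sect. 3.6.2], and [1] proves that coefficients giving tight cuts exist. Part (ii) supplies one threshold for all costs and all iterations. For binary copy variables it equals $1$, and Theorem 5.4 shows that it cannot be increased.*

## 4 Convergence of NBD and SDDiP

### 4.1 Results for NBD

We combine the step length with the counting argument that is used for tight cuts in [10, 15].

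**Theorem 4.1.** *If all cuts have step length $\delta>0$, then NBD, with or without shared cuts, stops with an optimal policy after at most*

$$1+M\max\{1,\lceil R/\delta\rceil\}$$

*iterations. This remains true if further valid cuts are added.*

*Proof.* Call a position $(n,x)$ *closed* in iteration $i$ if $V_m^i(x)=Q_m(x)$ for all $m\in\mathcal C(n)$, and *open* otherwise. A closed position stays closed. If $m\neq r$ is a leaf or $(m,x_m^i)$ is closed, then

$$\underline Q_m^i(x^i_{a(m)})=f_m(x_m^i,y_m^i)+\sum_{k\in\mathcal C(m)}p_{mk}Q_k(x_m^i)\ge Q_m(x^i_{a(m)}).$$

By monotonicity,

$$\underline Q_m^i(x^i_{a(m)})=\underline Q_m^{i+1}(x^i_{a(m)})=Q_m(x^i_{a(m)}).\tag{6}$$

If all visited positions $(n,x_n^i)$ are closed, every term in (2) vanishes and NBD stops.

Otherwise, choose an open visited position $(n,x_n^i)$ on the latest possible stage, and call it *critical*. Equation (6) holds for every child $m$ of $n$. The backward pass therefore reduces each error $Q_m(x_n^i)-V_m^i(x_n^i)$ to zero or by at least $\delta$. These errors start at no more than $R$ and never increase. So each position is critical in at most $\max\{1,\lceil R/\delta\rceil\}$ iterations. □

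By Theorem 3.3 (i), this covers deep cuts with an arbitrary fixed norm at each node. We record two explicit cases.

**Corollary 4.2.** *With $\ell^p$-deep cuts, NBD needs at most $1+M\max\{1,\lceil d^{1/p}R/\kappa\rceil\}$ iterations. With LN cuts from arbitrary, possibly changing core points of margin at least $\mu>0$, it needs at most $1+M\max\{1,\lceil dR/(\kappa\mu)\rceil\}$ iterations.*

The factor $R/\delta$ can be avoided without knowing $R$.

**Corollary 4.3.** *(i) With LN cuts of radius $\rho<\kappa$, NBD needs at most $M+1$ iterations. For $0<\varepsilon<\kappa/d$, a suitable core point is*

$$(1-\varepsilon)\big(x,F(x)\big)+\varepsilon\big(\mathbf 1-x,F(\mathbf 1-x)\big).$$

*(ii) Use deep cuts for the norm $\|(\pi,\omega\pi_0)\|_p$. Start with $\omega=1$, and double $\omega$ after every iteration in which some cut is not tight. Then NBD needs at most $1+M+\lceil\log_2\max\{1,d^{1/p}R/\kappa\}\rceil$ iterations.*

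*Proof.* In (i), all cuts are tight by Theorem 3.3. The displayed point is a convex combination of two points of the epigraph, and its radius is at most $\varepsilon d$.

In (ii), the step length is $\omega\kappa d^{-1/p}$. Since $F(x)-\theta\le R$, all cuts are tight once this number reaches $R$. This bounds the number of doublings by the logarithmic term. Every non-final iteration without a doubling closes its critical position. □

The core point in (i) is the `Conv` construction of [7], now with an explicit range for its weight.

### 4.2 Bounds Independent of the Costs

Facet-defining LN cuts with margin zero have no guaranteed step length. We treat them by a second argument, which also applies to deep cuts for *absolute* norms. These are the norms that depend only on the absolute values of the coordinates, and they are nondecreasing in those values. Let $\bar P:=\max_n|P_n|$.

**Lemma 4.4.** *Consider one node over consecutive iterations in which its function $F$ does not change. It receives at most $\Gamma$ cuts, where*

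*(i) $\Gamma=2^{d+1}\bar P$ if the cuts are deep for absolute norms, which may vary between iterations;*

*(ii) $\Gamma=\bar P^{\,d+1}$ if the cuts define facets of the epigraph of $\overline{\mathrm{co}}F$.*

The proof is in Appendix A.2.

**Theorem 4.5.** *Suppose that cuts are not shared, and that all cuts are of type (i), or all are of type (ii), in Lemma 4.4. Then NBD stops with an optimal policy after at most $S(\Gamma+1)^{T-1}$ iterations.*

*Proof.* Let $J_n$ count the iterations in which a proper descendant of $n$ receives a cut. Let $I_n$ count those in which $n$ or a descendant does. The function $F$ of node $n$ changes at most $J_n$ times. Hence $I_n\le J_n+\Gamma(J_n+1)$, that is, $I_n+1\le(\Gamma+1)(J_n+1)$.

We have $J_n=0$ at the leaves, and $J_n+1\le\sum_{m\in\mathcal C(n)}(I_m+1)$ elsewhere. Induction from the leaves gives $J_r+1\le S(\Gamma+1)^{T-1}$.

If a backward pass added no cut, all terms in (2) would be nonpositive, and NBD would already have stopped. So there are at most $J_r+1$ iterations. □

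### 4.3 Results for SDDiP

In SDDiP, the data are stagewise independent and cuts are shared. At the start of iteration $i$, the approximations and a tie-breaking rule determine decisions at all nodes, and thus $\underline v^i$ and $\overline v^i$. One root–leaf path is then drawn with the probabilities of the tree, independently of the past. Decisions are computed only along this path, and the backward pass treats all children of its nodes. We let the method run without a stopping test.

The next proof adapts the residual argument of Efroni et al. [5] and Leclère [12]. A quadratic term in the potential accounts for the lack of tightness. For $\delta=\infty$, the bound reduces to the one for tight cuts in [12].

**Theorem 4.6.** *If all cuts have step length $\delta>0$, then SDDiP satisfies*

$$\sum_{i\ge1}\mathbb E\big[\overline v^i-\underline v^i\big]\le MR\Big(1+\frac{R}{2\delta}\Big).\tag{7}$$

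*Moreover, almost surely $\overline v^i=\underline v^i=v^*$ for all but finitely many $i$.*

*Proof.* Let $\varphi(e):=e+e^2/(2\delta)$. Summing over all positions, define

$$\Phi^i:=\sum_{(n,x)}\ \sum_{m\in\mathcal C(n)}p_{nm}\,\varphi\big(Q_m(x)-V_m^i(x)\big).$$

No term of $\Phi^i$ ever increases, and $0\le\Phi^i\le M\varphi(R)$.

Let $n$ lie on the sampled path and let $m\in\mathcal C(n)$. Write $e:=Q_m(x_n^i)-V_m^i(x_n^i)$ and $u:=\underline Q_m^i(x_n^i)-V_m^i(x_n^i)\le e$. We claim that $\varphi(e)$ falls by at least $u$ in this iteration.

- If $u\le0$, there is nothing to prove.
- If $0<u\le\delta$, then $e$ falls by at least $u$, and $\varphi'\ge1$.
- If $u>\delta$, then $e$ falls by at least $\delta$, and $\varphi(e)-\varphi(e-\delta)=e+\delta/2\ge u$.

The positions on a path are distinct, and $n$ is sampled with probability $p_n$. By (2), the expected decrease of $\Phi^i$, conditional on the past, is at least $\overline v^i-\underline v^i$. Summation over $i$ gives (7).

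If $\overline v^i>\underline v^i$, there is a critical position as in the proof of Theorem 4.1. Its node is sampled with conditional probability at least $\min_np_n$. By the same proof, a critical position is sampled at most $M\max\{1,\lceil R/\delta\rceil\}$ times in total. So the number of iterations with a positive gap has finite expectation. □

In particular, the expected number of iterations whose policy is not $\varepsilon$-optimal is at most the right-hand side of (7) divided by $\varepsilon$. This does not depend on the number of scenarios.

## 5 Worst-Case Instances

In this section $d\ge4$ is even and $X_n=Z_n=\{0,1\}^d$, so $\kappa=1$. All instances are deterministic, so SDDiP performs the same iterations as NBD. We start from $V^1_m\equiv0$ and add only the cuts of the backward pass.

### 5.1 Symmetric Normalizations

**Definition 5.1.** *A* symmetric rule *with parameter $\delta$ is one of the following.*

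*(S1) Deep cuts for a fixed absolute norm that is invariant under permutations of the first $d$ coordinates. Here $\delta:=\|(0,1)\|/\|(\mathbf 1,0)\|$.*

*(S2) LN cuts with $\hat x=x+\frac\rho d(\mathbf 1-2x)$ and $\hat\theta=\overline{\mathrm{co}}F(\hat x)+\mu$, for fixed $1<\rho\le d/2$ and $\mu\ge0$, where $\mu>0$ if $\rho\le2$. Here $\delta:=\mu/(\rho-1)$.*

In both cases $\delta$ is the step length from Theorem 3.3. Class (S1) contains all $\ell^p$-norms and their positive combinations, with any positive weight on $\pi_0$. Class (S2) contains versions of the `Eps` and `Mid` rules of [7] in which the envelope is evaluated exactly.

Split the coordinates into two halves. Let $D(z)\in\{0,1,2\}$ be the number of halves of $z\in\{0,1\}^d$ that contain an odd number of ones, and let $A:=\{z:D(z)=0\}$. Then $|A|=2^{d-2}$, distinct points of $A$ have Hamming distance at least $2$, and $D(z)$ is the distance from $z$ to $A$.

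The following lemma lets us raise the approximation at one point of $A$ by a prescribed amount while keeping the cut low on the rest of $A$.

**Lemma 5.2.** *Fix a symmetric rule, $\tau>3\delta$ and $w\in\mathbb R$. Suppose that $F=w-\tau D$ outside $A$ and $F\ge w$ on $A$. Let $\ell$ be a cut generated at $x\in A$ with $\theta<F(x)$.*

*(a) If $\theta=w-\frac32\tau$, then $\ell(x)=w$.*

*(b) If $F(x)=w$ and $\theta\ge w-\frac32\tau$, then $\ell(x)=w$.*

*(c) If $\theta=w$, then $\ell(x)=F(x)$.*

*In all three cases, $\ell\le w-2\tau$ on $A\setminus\{x\}$. For $\ell^p$-norms and for (S2), the cut is unique and facet-defining.*

The proof is in Appendix A.3. In case (a), the cut stops at $w$ however large $F(x)$ is.

### 5.2 A Family of Counters

Let $T\ge3$, $L:=T-2$ and $B:=2^{d-2}-1$. Choose integers $1\le h\le L$ and $2\le c\le B$, and a rational $\Delta>\frac92\delta$. Put $K:=cB^{h-1}$ and $H:=K\Delta$.

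Name the elements of $A$ as a *sink* $o$, a *gate* $\gamma$ and *traps* $\alpha_1,\dots,\alpha_{B-1}$. For the *levels* $t=1,\dots,L$, define $\Delta_t$ and $b_t(\alpha_j)$ by Table 2. Set $b_t(\gamma):=0$ and $\tau_t:=\frac23\Delta_t$, so that $\tau_t>3\delta$.

*Table 2: Parameters of the instance.*

| Levels | $\Delta_t$ | $b_t(\alpha_j)$ |
|---|---|---|
| $1\le t\le L-h$ | $\Delta$ | $(1-t/T)\Delta$ |
| $L-h<t<L$ | $B^{t-L+h}\Delta$ | $jB^{t-L+h-1}\Delta$ |
| $t=L$ | $H$ | $jB^{h-1}\Delta$ |

The stages are as follows.

- Stage $1$ chooses $x_1\in A\setminus\{o\}$ at cost $b_1(x_1)$, or $x_1=o$ at cost $-\Delta/(2T)$.
- Stage $t+1$, for $1\le t<L$, sets $x_{t+1}=o$ at cost $0$ if $x_t\in A\setminus\{\gamma\}$. For every other $x_t$, it chooses $x_{t+1}\in A\setminus\{o\}$ at cost $b_{t+1}(x_{t+1})-\tau_tD(x_t)$.
- Stage $L+1$ sets $x_{L+1}=x_L$ at cost $H-\tau_LD(x_L)$.
- Stage $T$ costs $0$ if $x_{L+1}\in A$, and $H/3$ otherwise.

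With one binary local variable per allowed transition, this is an MS-MILP that satisfies Assumption 1.

The true cost-to-go at every trap is $H$. A visit, however, raises the estimate there only to the current estimate at the gate, so the trap becomes attractive again once the later levels have made progress. The last $h$ levels act as a counter in base $B$. Each increment of this counter makes NBD revisit all traps on the first $L-h$ levels.

To state this precisely, call a triple $(t,j,k)$ with $1\le t\le L$, $1\le j<B$ and $k\in\mathbb Z_{\ge0}$ an *event* if its *key* $b_t(\alpha_j)+k\Delta_t$ is less than $H$.

**Proposition 5.3.** *For this instance, $V^1_m\equiv0$ is valid, $R=H$ and $v^*=H-\Delta/(2T)$. There are $K-1+K(L-h)(B-1)$ events, and all keys are less than $v^*$. Under any tie-breaking, the lower bounds $\underline v^3,\underline v^4,\dots$ begin with the keys of all events, listed with multiplicity in nondecreasing order.*

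The proof is in Appendix A.4.

### 5.3 Lower Bounds

**Theorem 5.4.** *For every even $d\ge4$, every $T\ge3$ and every symmetric rule, there is a deterministic instance on which NBD needs more than $(2^{d-2}-1)^{T-2}$ iterations under any tie-breaking. For a fixed dimension and rule, each number in the instance has $O(T)$ bits.*

*Proof.* Apply Proposition 5.3 with $h=L$, $c=B$ and a fixed $\Delta$. Then $K=B^{T-2}$. □

For $d=4$ this is more than $3^{T-2}$ iterations, while tight cuts solve the same instance within $16(T-1)+1$. For $\ell^p$-norms and for (S2), all cuts in the counted iterations are unique and facet-defining, so dual degeneracy is not the cause.

For (S1), Theorem 4.5 gives the upper bound $(2^{2d+1}+1)^{T-1}$ on deterministic instances, so the worst case is $2^{\Theta(dT)}$. For diagonal core points with a fixed margin $\mu>0$, the worst case is at most linear in $T$ if $\rho\le1$, and exponential in $T$ if $1<\rho\le d/2$.

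**Theorem 5.5.** *Fix an even $d\ge4$, a symmetric rule with $\delta>0$, a number $\bar R>0$ and a horizon $T\ge4+2\log_B(1+\bar R/\delta)$. There is a deterministic instance with $R\le\bar R$ on which, under any tie-breaking, at least*

$$\frac{1}{1100}\,T\,2^d\Big(1+\frac{\bar R}{\delta}\Big)$$

*iterations satisfy $v^*-\underline v^i\ge\bar R/4$.*

The proof is in Appendix A.5. Since $M=(T-1)2^d$ here, both Theorem 4.1 and inequality (7) are attained up to an absolute constant.

## 6 Conclusion

For binary states, the worst-case effect of a normalization on NBD and SDDiP is described by its step length. Consider stagewise independent problems with shared cuts, binary copy variables, even $d\ge4$ and a horizon as in Theorem 5.5. On this class, NBD with $\ell^p$-deep cuts needs $\Theta\big(T2^d(1+d^{1/p}R)\big)$ iterations in the worst case. The unit in which costs are measured therefore matters, and Corollary 4.3 gives two ways to remove this dependence or make it logarithmic.

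These bounds count iterations and concern the worst case. They do not conflict with the computational gains reported in [7]. We have assumed that all dual problems are solved exactly, and the effect of inexact solutions remains open.

## A Proofs

### A.1 Proof of Lemma 2.1

For $x\in X_n$, let $S_x:=\{(z,y):z\in Z_{a(n)},\ (x,y)\in\mathcal F_n(z)\}$. This set is bounded, and it is a projection of a rational mixed-integer linear set. The convex hull of a rational mixed-integer linear set is a polyhedron [13]. So $\operatorname{conv}(S_x)$ is a polytope, and its vertices belong to $S_x$. Let $P_n$ consist of $X_{a(n)}$ and the $z$-components of all these vertices.

For affine $\ell$, minimizing $\underline Q_n^i-\ell$ over $Z_{a(n)}$ amounts to minimizing

$$f_n(x,y)+\sum_mp_{nm}V_m^i(x)-\ell(z)$$

over $x\in X_n$ and $(z,y)\in S_x$. For fixed $x$, this objective is affine in $(z,y)$. The minimum is therefore attained with $z\in P_n$. □

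### A.2 Proof of Lemma 4.4

(i) We first show that, for every deep cut $\ell$, the interval $[\theta,\ell(x)]$ contains a value $F(z)$ with $z\in P$.

Write $\ell(z)=\ell(x)-\sum_js_j|z_j-x_j|$ on the unit cube, so that $G(\ell)=\|(s,1)\|$. Replacing negative $s_j$ by $0$ preserves validity and $\ell(x)$, and does not increase $G$. We may thus assume that $s\ge0$, so $\ell\le\ell(x)$ on the cube.

Suppose that the interval contains no such value. Choose $\theta'<\theta$ such that every $z\in P$ has $F(z)\le\theta'$ or $F(z)>\ell(x)$. For $\lambda>1$, let $\ell':=\theta'+\lambda(\ell-\theta')$.

- If $F(z)\le\theta'$, then $\ell(z)\le\theta'$, so $\ell'(z)\le\ell(z)\le F(z)$.
- If $F(z)>\ell(x)$, then $\ell'(z)\le\ell'(x)\le F(z)$ for $\lambda$ close to $1$.

So $\ell'$ is valid for such $\lambda$. But $\ell'(x)-\theta>\lambda(\ell(x)-\theta)$ and $G(\ell')=\|(\lambda s,1)\|\le\lambda G(\ell)$. This contradicts Lemma 3.2.

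The intervals of successive cuts at the same $x$ have positive length and disjoint interiors. Each value $F(z)$ lies in at most two of them. Hence there are at most $2|P|$ cuts at each of the at most $2^d$ states.

(ii) By Lemma 2.1, the epigraph of $\overline{\mathrm{co}}F$ is the convex hull of the points $(z,F(z))$, $z\in P$, plus the upward ray. Each non-vertical facet is determined by at most $d+1$ of these points. A cut that has been added is never separating again. □

### A.3 Proof of Lemma 5.2

Write a valid function as $\ell(z)=w+e-\sum_js_j|z_j-x_j|$, and let $\bar s$ be the mean of the $s_j$. Flipping one coordinate of $x$ gives a point with $D=1$. Flipping one coordinate in each half gives a point with $D=2$. Validity at these points implies

$$s_j\ge\tau+e\ \text{ for all }j,\qquad\bar s\ge\tau+e/2.\tag{8}$$

For $0\le e\le F(x)-w$, the function $\ell_e(z):=w+e-(\tau+e)\|z-x\|_1$ is valid. Indeed, for binary $z\ne x$,

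$$\ell_e(z)\le w-\tau\|z-x\|_1\le w-\tau D(z)\le F(z).\tag{9}$$

Let $N(\ell):=G(\ell)$ for (S1) and $N(\ell):=\hat\theta-\ell(\hat x)$ for (S2), and put $N_e:=N(\ell_e)$. We show that $N_0>0$ and that the following statements hold for valid $\ell$.

1. If $e\ge0$, then $N(\ell)\ge N_e$.
2. If $-2\tau<e<0$, then $N(\ell)\ge\big(1+\frac e{2\tau}\big)N_0$.
3. If $e>0$, then $N_e>\big(1+\frac{2e}{3\tau}\big)N_0$.
4. The ratio $e/N_e$ is strictly increasing for $e\ge0$.

*Rule (S1).* For $q\ge0$, let $\psi(q):=\|(q\mathbf 1,1)\|$. This function is positive, convex and nondecreasing, and $\psi(q)/q$ is nonincreasing. We have $N_e=\psi(\tau+e)$. Averaging over permutations gives $N(\ell)\ge\psi(\bar s)$ whenever $\bar s\ge0$. With (8), this proves statements 1 and 2.

Statement 4 follows from $e/N_e=\frac e{\tau+e}\cdot\frac{\tau+e}{\psi(\tau+e)}$. For statement 3, note that $\psi(\tau)\ge\tau\|(\mathbf 1,0)\|>3\psi(0)$. Convexity then gives

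$$\psi(\tau+e)\ge\psi(\tau)+\frac e\tau\big(\psi(\tau)-\psi(0)\big)>\Big(1+\frac{2e}{3\tau}\Big)\psi(\tau).$$

*Rule (S2).* We first check that $\overline{\mathrm{co}}F(\hat x)=w-\tau\min\{\rho,2\}$. The valid functions $\ell_0$ and $w-2\tau$ give the lower bound. For $\rho=1$, $2$ and $d/2$, the point $\hat x$ is the barycenter of, respectively, the single flips of $x$, the double flips used above, and all points with $D=2$. This gives the upper bound at these radii, and convexity gives it in between. Therefore

$$N(\ell)=\mu-\tau\min\{\rho,2\}-e+\rho\bar s,\qquad N_0=\mu+\tau(\rho-2)_+>0,\qquad N_e=N_0+(\rho-1)e.$$

Statements 1 and 4 follow from these formulas and (8). By (8) we also have $N(\ell)\ge N_0+(\rho-2)e/2$. Since $\rho-2\le N_0/\tau$, this gives statement 2. Finally, $N_0\le(\rho-1)(\delta+\tau)<\frac32\tau(\rho-1)$ gives statement 3.

*The optimal cut.* Let $v:=w-\theta$. In all three cases $0\le v\le\frac32\tau$. Separating functions have $e>-v$, and hence $N(\ell)>0$. By Lemma 3.2 and (4), the generated cut maximizes $(v+e)/N(\ell)$ under either rule.

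In cases (a) and (b), $v>0$ and $\ell_0$ has ratio $v/N_0$. Every separating function with $e<0$ has a smaller ratio, by statement 2 and $v<2\tau$. A value $e>0$ is invalid in case (b). In case (a), it gives a smaller ratio by statements 1 and 3. So $e=0$ in both cases. In case (c), $v=0$, and statements 1 and 4 force $e=F(x)-w$.

Thus $e\ge0$ in all cases. By (8), $\ell\le\ell_e$ on the cube, and (9) gives $\ell\le w-2\tau$ on $A\setminus\{x\}$.

Optimality also forces $N(\ell)=N_e$. For (S2) and for $\ell^p$-norms, this and (8) imply $s_j=\tau+e$ for all $j$. For $p=\infty$ we use $\tau>3\delta=3$ here. So $\ell=\ell_e$. This function equals $F$ at the $d$ single flips of $x$. It also equals $F$ at a double flip if $e=0$, and at $x$ in case (c). These $d+1$ points are affinely independent, so the cut defines a facet. □

### A.4 Proof of Proposition 5.3

*Value functions.* The value function of stage $T$ takes the values $0$ and $H/3$. That of stage $L+1$ equals $H$ on $A$, and $\frac43H-\frac23HD(z)\in\{0,\frac23H\}$ elsewhere. By backward induction, for $t<L$ the value function of stage $t+1$ is $H-\tau_tD(z)$. It is nonnegative because $\Delta_t\le H/2$. So $V^1_m\equiv0$ is valid, $R=H$ and $v^*=H-\Delta/(2T)$.

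*Keys.* On a level $t\le L-h$, the keys are $(k+1-t/T)\Delta$ for $0\le k<K$, each with multiplicity $B-1$. On a level $t=L-h+1+q<L$ with $q\ge0$, they are the numbers $\nu\Delta$ with $0<\nu<K$ and $\nu$ divisible by $B^q$ but not by $B^{q+1}$. On level $L$, they are the numbers $\nu\Delta$ with $0<\nu<K$ and $\nu$ divisible by $B^{h-1}$. Each key on the last $h$ levels occurs once.

This gives the stated number of events and the following properties.

(K1) All keys lie in $(0,H-\Delta/T]$, and keys on different levels differ.

(K2) $H$ is a multiple of $\Delta_t$. Every positive multiple of $\Delta_t$ below $H$ is a key on a level greater than $t$.

(K3) The key $\zeta$ of an event $(t,j,k)$ satisfies $k\Delta_t<\zeta<(k+1)\Delta_t$. No key on a level greater than $t$ lies in $[\zeta,(k+1)\Delta_t)$.

*Notation.* Let $W_t$ be the current approximation of the value function of stage $t+1$, and let $F_t$ be the current function (1) of that stage. Both are functions of $x_t$. A cut *on level $t$* is a cut added to $W_t$. Put

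$$w_{L+1}:=H,\qquad w_t:=\min_{x\in A\setminus\{o\}}\{b_t(x)+W_t(x)\}\quad(t\le L).$$

Since $W_t(\gamma)\le H$, we have $w_t\le H$.

Every forward pass stays in $A$. So no cut is ever generated on level $L+1$, and $F_L=H-\tau_LD$ throughout. For $t<L$, once $W_{t+1}(o)=H$, we have $F_t=H$ on $A\setminus\{\gamma\}$ and $F_t=w_{t+1}-\tau_tD$ elsewhere. In both situations, Lemma 5.2 applies with $w=w_{t+1}$ and $\tau=\tau_t$, and $F_t(\gamma)=w_{t+1}$. Recall that $\frac32\tau_t=\Delta_t$. A cut $\ell$ that is generated at $x$ under one of the cases (a)–(c) satisfies

$$\ell<w_{t+1}-\Delta_t\quad\text{on }A\setminus\{x\}.\tag{10}$$

*Invariant.* From iteration 3 on, each iteration will mark one event as *processed*. We show that the following statements hold at the start of these iterations, as long as unprocessed events remain.

(I1) $W_t(o)=H$ and $W_t(\gamma)=w_{t+1}$ for all $t\le L$.

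(I2) $W_t(\alpha_j)$ equals $\Delta_t$ times the number of processed events $(t,j,\cdot)$.

(I3) No processed event has a larger key than an unprocessed one.

By (I2) and (I3), the number $b_t(\alpha_j)+W_t(\alpha_j)$ is the key of the next unprocessed event of this trap, or is at least $H$ if there is none. Together with (I1), this has the following consequence.

(∗) If (I3) holds, and (I1) and (I2) hold on the levels $t,\dots,L$, then $w_t$ is the smallest unprocessed key on these levels, or $H$ if there is none.

*Iteration 1.* The root chooses $o$, and the path stays at $o$. On level $L$, case (a) gives $W_L(o)=H$. On each earlier level we have $w_{t+1}=0=\theta$, and case (c) gives $W_t(o)=H$. By (10), all other values on $A$ remain $0$.

*Iteration 2.* The path is $\gamma,\dots,\gamma$. When the backward pass reaches level $t$, statements (∗), (K1) and (K2) give $0<w_{t+1}\le\Delta_t$. Case (b) yields $W_t(\gamma)=w_{t+1}$. By (10), no other value on $A$ changes. The invariant now holds with no event processed. The lower bounds of the first two iterations are at most $0<v^*$, so NBD has not stopped.

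*Later iterations: forward pass.* Let $\zeta$ be the smallest unprocessed key, and let $t$ be its level. By (∗) and (K1), $w_1=\zeta<v^*$. Choosing $o$ at the root has value $v^*$. So the lower bound is $\zeta$, and NBD does not stop.

By (K1), the forward pass chooses $\gamma$ on all levels before $t$. On level $t$, it chooses a trap $\alpha_j$ whose next event has key $\zeta$. We mark this event as processed, which preserves (I3). The path visits $o$ on the levels $t+1,\dots,L$, where no cut is generated.

*Later iterations: values away from the path.* For $t'\le t$, let $\zeta_{t'}:=\Delta_{t'}\lfloor\zeta/\Delta_{t'}\rfloor$. Before the backward pass,

$$W_{t'}\ge\zeta_{t'}\quad\text{on }A.\tag{11}$$

At $o$ and $\gamma$ this follows from (I1) and (∗). For $t'=L$ it holds because $\zeta_L=0$. At a trap $\alpha$ on a level $t'<L$, we have $W_{t'}(\alpha)\ge\zeta-b_{t'}(\alpha)>\zeta-\Delta_{t'}$. Since $W_{t'}(\alpha)$ is a multiple of $\Delta_{t'}$, (11) follows.

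By (K2), the number $\zeta_{t'}+\Delta_{t'}>\zeta$ is either $H$ or a key on a later level that is still unprocessed. Once the invariant has been restored on the later levels, (∗) therefore gives

$$\zeta\le w_{t'+1}\le\zeta_{t'}+\Delta_{t'}.\tag{12}$$

By (10)–(12), a cut on level $t'$ that falls under Lemma 5.2 changes $W_{t'}$ on $A$ only at the visited state.

*Later iterations: values on the path.* On level $t$, we have $\theta=\zeta_t$ by (I2) and (K3), and $w_{t+1}=\zeta_t+\Delta_t$ by (12) and (K3). Case (a) raises $W_t(\alpha_j)$ by exactly $\Delta_t$, which restores (I2).

On the levels $t'=t-1,\dots,1$, the visited state is $\gamma$ and $\theta=\zeta$. By (12), $0\le w_{t'+1}-\theta\le\Delta_{t'}$. So either no cut is generated or case (b) applies. In both cases $W_{t'}(\gamma)=w_{t'+1}$ afterwards, which restores (I1).

Each iteration thus processes exactly one event of smallest key, and its lower bound is that key. □

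### A.5 Proof of Theorem 5.5

*Case 1: $\bar R\ge10\delta$.* Choose a rational $\Delta\in(\frac92\delta,5\delta]$. Let $K$ be the largest number of the form $cB^{h-1}$, with $2\le c\le B$ and $h\ge1$, such that $K\Delta\le\bar R$. Consecutive numbers of this form differ by a factor of at most $2$. Hence $\bar R/2<H\le\bar R$ and $K>\bar R/(10\delta)$.

The condition on $T$ gives $h\le1+\log_B(\bar R/\delta)\le L/2$. So the instance of Sect. 5.2 is defined, and $L-h\ge T/4$.

Consider the events $(t,j,k)$ with $t\le L-h$ and $k<\lfloor K/2\rfloor$. Their keys are at most $H/2-\Delta/T$. By Proposition 5.3, each of them gives an iteration with $v^*-\underline v^i\ge H/2\ge\bar R/4$. Their number is

$$\lfloor K/2\rfloor(L-h)(B-1)\ge\frac K3\cdot\frac T4\cdot2^{d-3}\ge\frac{T2^d\bar R}{960\,\delta}\ge\frac{T2^d}{1056}\Big(1+\frac{\bar R}\delta\Big).$$

*Case 2: $\bar R<10\delta$.* We use a multistage version of Jeroslow's parity argument [9]. Let $E$ be the set of binary vectors with an even number of ones. Divide it into a sink $o$, a gate $\gamma$ and $2^{d-1}-2$ traps. Fix a rational $H\in[\bar R/2,\bar R]$.

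Stage $1$ chooses $x_1\in E\setminus\{o\}$. On stages $2,\dots,T-1$, the gate leads to any state of $E\setminus\{o\}$, the other states of $E$ lead to $o$, and states outside $E$ stay fixed. The only cost is $H$, charged on stage $T$ if $x_{T-1}\in E$. All value functions equal $H$ on $E$ and $0$ elsewhere, so $R=v^*=H$.

Define $W_t$ and $F_t$ as in Appendix A.4. Every forward pass stays in $E$. A separating cut at $x\in E$ is positive at $x$ and nonpositive at all neighbors of $x$, so it is negative on $E\setminus\{x\}$. For a trap $\alpha$, we therefore have $W_t(\alpha)=0$ until some forward pass has $x_t=\alpha$.

Until then, if $t>1$, we have $F_{t-1}(\gamma)=0$, and validity of the cuts gives $W_{t-1}(\gamma)=0$. Repeating this argument down to the root shows that the lower bound is $0$. For $t=1$ this is immediate.

A forward pass visits at most one pair of a level and a trap. So the lower bound is $0$ in at least

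$$(T-1)(2^{d-1}-2)\ge\frac{T2^d}4\ge\frac{T2^d}{44}\Big(1+\frac{\bar R}\delta\Big)$$

iterations. □
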